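# Central Differential Privacy for Over-the-Air Federated Learning via a Randomized Intelligent Surface: A Sharp Threshold at $\sqrt{NK}$ Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (FL) owes its privacy to receiver noise and to the server's inability to separate superposed signals. Both fail against a noiseless server with as many antennas as there are devices. We show that a passive reconfigurable intelligent surface (RIS) can restore privacy by choosing its phases secretly and uniformly at random. Consider $K$ devices, $N$ reflecting elements, and a noiseless $M$-antenna server that knows every channel coefficient. When $M$ stays a constant factor below $\sqrt{NK}$, a noncoherent on-off scheme attains the privacy-accuracy trade-off of a trusted curator's Gaussian mechanism within a constant factor. The factor can be made arbitrarily close to one when $K\ll M\ll\sqrt{NK}$. The scheme uses no shared keys and no instantaneous channel state information. For surfaces with $M\ln N\ll N$ the threshold is sharp: above it, a spectral attack forces the variance of the scheme up by a factor of order $K$. The guarantee extends to every deterministic RIS-to-server channel, with the threshold determined by its leverage scores.

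## I. Introduction

Federated learning trains a model from gradients computed on $K$ edge devices, and differential privacy (DP) [2] limits what these gradients disclose. The cost of DP depends on who is trusted. In the *central* model, a curator sees the gradients and perturbs their average once [3]. In the *local* model, every device protects its own messages, and the error variance grows by a factor of order $K$ [4], [5].

Over-the-air computation (AirComp) can close this gap when the server has one antenna, because all devices are then protected by the same aggregate noise [6], [7]. An antenna array changes this. Liu, Yan and Zhang [8] showed that a multi-antenna server can amplify the leakage by using a separate combiner for each device. Liang et al. [9] obtain privacy from receiver noise with an array, but their base station is trusted. An untrusted noiseless server with a channel of rank $K$ recovers every transmitted symbol.

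Yang, Zhou, Wu and Shi [1] asked whether reconfiguring the environment with an RIS improves the privacy-accuracy trade-off. In their system a single-antenna server selects the phases, and receiver noise supplies the privacy. They found that the surface helps when transmit power is the bottleneck and gives no gain when privacy is. This leaves open whether the surface can itself be a source of privacy.

We prove that it can. The surface redraws its phases for every symbol and does not disclose them. It then preserves the total transmitted energy while concealing who transmitted. Its role resembles that of the shuffler in [10], although it never receives or processes a message.

The components of the scheme have precedents. Energy-based AirComp appears in [11], [12], and Bernoulli activation in [13], which gives no formal privacy guarantee. Anonymity in AirComp is used in [14]. Randomized channels have been used against eavesdropping [15] and wireless sensing [16], [17].

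The closest mathematical work is that of Mondelli and Montanari [18], who located the weak-recovery threshold of phase retrieval using a second-moment bound and a spectral method building on [19]. We follow the same two-sided plan, and we pass from second moments to overlaps in the spirit of [20]. Two further difficulties arise here. The array mixes the reflecting elements, so the measurements are not conditionally independent. Also, vanishing correlation is too weak for DP, which requires a leakage of order $1/K$ together with tail bounds.

The contributions are as follows.

- **Privacy.** We give a non-asymptotic DP guarantee for the entire training transcript and an arbitrary RIS-to-server channel (Theorem 2). It rests on a determinant inequality for random phases and an exact identity between one device's leakage and a posterior overlap.
- **Accuracy.** Below $\sqrt{NK}$ antennas the scheme matches a trusted curator within a constant, and asymptotically without loss if $K\ll M\ll\sqrt{NK}$ (Theorems 1 and 3).
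- **Limits.** Above the threshold the scheme loses a factor of order $K$ (Theorem 4). When the server can invert the channel, every keyless protocol suffers this loss, up to a logarithm (Theorem 5).

Section II describes the system, Section III gives the guarantees, and Section IV gives the limits. Section V concludes. Proofs are in the appendices.

*Notations:* $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The $i$-th coordinate vector is $\mathbf e_i$. A standard Gaussian vector or matrix has i.i.d. $\mathcal{CN}(0,1)$ entries.

## II. System Model

### A. Distributed Federated Learning

Device $k\in[K]$ holds a dataset $\mathcal D_k$ of $D$ records. With a public regularizer $R$, the objective is

$$F(\boldsymbol\theta)=R(\boldsymbol\theta)+\frac1{KD}\sum_{k}\sum_{\mathbf z\in\mathcal D_k}f(\mathbf z;\boldsymbol\theta),\qquad \boldsymbol\theta\in\mathbb R^d .$$

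In round $t\in[T]$ the server broadcasts $\boldsymbol\theta_t$, and device $k$ computes $\mathbf g_{k,t}=D^{-1}\sum_{\mathbf z\in\mathcal D_k}\nabla f(\mathbf z;\boldsymbol\theta_t)$. The server forms an estimate $\hat{\mathbf g}_t$ of $\mathbf g_t=K^{-1}\sum_k\mathbf g_{k,t}$ and sets

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-L^{-1}\big(\hat{\mathbf g}_t+\nabla R(\boldsymbol\theta_t)\big).$$

### B. Channel Model with a Randomized RIS

When the devices send $\mathbf x\in\mathbb C^K$, the server receives

$$\mathbf r=\sqrt P\,\big(\mathbf G\boldsymbol\Theta\mathbf H^r+\sqrt\nu\,\mathbf H^d\big)\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal{CN}(\mathbf 0,N_0\mathbf I_M).\tag{1}$$

The RIS-to-server matrix $\mathbf G\in\mathbb C^{M\times N}$ is fixed and arbitrary, and $\nu\ge0$ is the strength of the direct link. In each symbol, $\mathbf A=[\mathbf H^r;\mathbf H^d]$ is a standard Gaussian $(N+M)\times K$ matrix.

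A round consists of $I$ *frames* of $d$ symbols. Fading is independent between frames and may be arbitrarily dependent, for example constant, within a frame. The RIS uses $\boldsymbol\Theta=\operatorname{diag}(v_1,\dots,v_N)$, with the $v_i$ drawn independently and uniformly from the unit circle for every symbol.

We assume that $\boldsymbol\Sigma=\mathbf G\mathbf G^H+\nu\mathbf I_M$ is invertible, which can be arranged by discarding redundant receive dimensions. Define

$$\mathbf U=\boldsymbol\Sigma^{-1/2}[\mathbf G,\sqrt\nu\,\mathbf I_M],\qquad \mathbf V=\operatorname{diag}(v_1,\dots,v_N,1,\dots,1).$$

Then $\mathbf U\mathbf U^H=\mathbf I_M$, and the noise-free part of (1) is $\sqrt P\,\boldsymbol\Sigma^{1/2}\mathbf U\mathbf V\mathbf A\mathbf x$. Let $\mathbf u_i$ be the columns of $\mathbf U$. The *leverage scores* $\ell_i=\|\mathbf u_i\|^2\in[0,1]$ sum to $M$. The array enters the privacy analysis only through

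$$\kappa=\sum_{i\le N,\ \ell_i>0}\frac{\ell_i}{\lfloor1/\ell_i\rfloor},\qquad \tau=\sum_{i>N}\ell_i=\nu\operatorname{Tr}\boldsymbol\Sigma^{-1}.\tag{2}$$

With $\ell_{\max}=\max_{i\le N}\ell_i$, we have

$$(1-\ell_{\max})\,\kappa\le\sum_{i\le N}\ell_i^2\le\kappa.\tag{3}$$

Evenly spread leverage and a weak direct link thus give $\kappa\approx M^2/N$.

### C. Differential Privacy

The server is honest but curious. Its *view* contains all channel matrices and all received vectors, both with and without the noise $\mathbf w$. It does not contain the RIS phases or the devices' coins. The system is $(\epsilon,\delta)$-DP if

$$\Pr(\text{view}\in\mathcal O\mid\mathcal D)\le e^\epsilon\Pr(\text{view}\in\mathcal O\mid\mathcal D')+\delta$$

for every event $\mathcal O$ and all global datasets $\mathcal D,\mathcal D'$ that differ in one record. Here $\epsilon>0$ and $0<\delta<1$, and the probabilities include the fading.

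Define

$$\rho=\Big(\sqrt{\epsilon+\ln(2/\delta)}-\sqrt{\ln(2/\delta)}\Big)^2,\qquad \sigma_c^2=\frac{2T\gamma^2}{K^2D^2\rho},\tag{4}$$

where $\gamma$ bounds the sample gradients. Our benchmark is a trusted curator that releases $\mathbf g_t+\mathcal N(\mathbf 0,\sigma_c^2\mathbf I_d)$ in each round. Its Rényi divergence of order $\alpha$ is at most $\alpha\rho$, so it is $(\epsilon,\delta/2)$-DP [21].

### D. Model Aggregation via Noncoherent Over-the-Air Computation

Fix a duty cycle $p\in(0,1)$ with $pK\ge1$, a slack $a\in(0,1/4]$, and a modulation depth $\eta>0$ satisfying

$$\eta\gamma_\infty\le ap(1-p),\tag{5}$$

where $\gamma_\infty$ bounds the coordinates of the local gradients. In symbol $j$ of each frame of round $t$, device $k$ is active with probability

$$\pi_{k,j}=p+\eta\,g_{k,t}(j).$$

An active device sends a fresh $\mathcal{CN}(0,1)$ symbol, and an inactive device sends zero. All choices are independent. From the vector $\mathbf r_{i,j}$ received in symbol $j$ of frame $i$, the server computes

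$$E_{i,j}=\frac{\mathbf r_{i,j}^H\boldsymbol\Sigma^{-1}\mathbf r_{i,j}-N_0\operatorname{Tr}\boldsymbol\Sigma^{-1}}{PM},\qquad \hat g_t(j)=\frac1{\eta KI}\sum_{i=1}^I(E_{i,j}-pK).$$

No party uses $\mathbf H^r$ or $\mathbf H^d$, and the devices need not align their carrier phases.

### E. Assumptions

**Assumption 1** (Gradient bounds). For all records and models, $\|\nabla f(\mathbf z;\boldsymbol\theta)\|\le\gamma$ and $|g_{k,t}(j)|\le\gamma_\infty$. This is assumed throughout.

**Assumption 2** (Curvature). $F$ is $\mu$-strongly convex and $L$-smooth. This is used only for the optimality gap.

## III. Performance Analysis and System Optimization

### A. Convergence Analysis

**Theorem 1.** Given $\boldsymbol\theta_t$, the estimate $\hat{\mathbf g}_t$ is unbiased, and each coordinate has variance at least $(1-a)p/(I\eta^2K)$. If $P\ge N_0\|\boldsymbol\Sigma^{-1}\|/(pK)$, this variance is at most

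$$\sigma^2=\frac{(1+a)p}{I\eta^2K}\Big(2-p+\frac{7pK}{M}\Big),\tag{6}$$

and under Assumption 2,

$$\mathbb EF(\boldsymbol\theta_{T+1})-F^*\le\Big(1-\frac\mu L\Big)^T\big(F(\boldsymbol\theta_1)-F^*\big)+\frac{d\sigma^2}{2\mu}.$$

*Proof.* See Appendix A.

### B. Privacy-Preserving Mechanism

For $\lambda\in(0,1)$ and $\tau_0\ge0$, put

$$J_l=\int_0^\infty r^l e^{-(1-\lambda)r+2\tau_0\sqrt r}\,dr,\qquad \Lambda=J_1+\sqrt{(J_0-1)J_2}.$$

Then $\Lambda\ge1$, and $\Lambda\to1$ as $(\lambda,\tau_0)\to(0,0)$. For $\tau_0=0$, we have $\Lambda=(1+\sqrt{2\lambda})/(1-\lambda)^2$. Also put

$$n_*=(1-2a)pK,\qquad m=\big\lceil\epsilon+\ln(8dTI/\delta)\big\rceil,\qquad \Delta=2\eta\gamma/D.$$

**Theorem 2.** There is a constant $C=C(\lambda,\tau_0,a)$ with the following property. Suppose that

$$\kappa\le\lambda n_*,\qquad \tau\le\tau_0\sqrt{n_*},\qquad \min(n_*,TI)\ge Cm^4.\tag{7}$$

Then the system is $(\epsilon,\delta)$-DP whenever

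$$(1+a)\Lambda\,\frac{TI\Delta^2}{2n_*}\le\rho.\tag{8}$$

*Proof.* See Appendix B.

Neither $P$ nor $N_0$ appears in the theorem. The division by $n_*$ in (8) is the full amplification that a trusted aggregator would provide.

### C. System Optimization

The variance (6) decreases in $\eta$, so we choose $\eta$ to make (8) an equality. We call $\mathbf G$ *Rician* if $\mathbf G=\mathbf a\mathbf b^H+c_G\tilde{\mathbf G}$, where $\mathbf a,\mathbf b$ are deterministic, $|b_i|=1$, $c_G>0$ is fixed, and $\tilde{\mathbf G}$ is standard Gaussian. It is drawn once and then held fixed.

**Theorem 3.** Assume (7), the power condition of Theorem 1, and

$$I\ge\frac{\gamma_\infty^2}{a^2p(1-p)^2K\sigma_c^2}.\tag{9}$$

With equality in (8), the system is $(\epsilon,\delta)$-DP and

$$\sigma^2=\Gamma\sigma_c^2,\qquad \Gamma=\frac{(1+a)^2}{1-2a}\,\Lambda\Big(2-p+\frac{7pK}{M}\Big).\tag{10}$$

In particular, let $\mathbf G$ be Rician and $\nu$ fixed. Let $K\to\infty$ with $\ln N=o(M)$, $M=o(N)$ and $m^4=o(\min(K,M,TI))$. With probability tending to one over $\mathbf G$, we have $\kappa=(1+o(1))M^2/N$, and the parameters can be chosen so that (7) holds and:

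- **(a)** if $\limsup M^2/(NK)<1$, then $\Gamma=O(1)$;
- **(b)** if $K=o(M)$ and $M^2=o(NK)$, then $\Gamma$ is below any prescribed constant greater than one.

*Proof.* See Appendix C.

For example, $N=K^2$ elements give order-optimal privacy amplification against $0.99K^{3/2}$ antennas, although $K$ antennas suffice to invert a known channel.

*Remark 1* (Communication cost). For fixed $p$ and $a$, it suffices to use $I=O\big(1+m^4/T+\gamma_\infty^2/(K\sigma_c^2)\big)$ frames per round. This is a constant when $T\ge m^4$ and $\sigma_c\ge\gamma_\infty/\sqrt K$. A smaller target variance requires proportionally more frames.

## IV. A Sharp Antenna Threshold

### A. A Spectral Attack

Fix $\lambda>1$. Let $K\to\infty$ with $\kappa\ge\lambda K$ and $\ell_{\max}\ln N\to0$. By (3), there is a set $\mathcal E\subseteq[N]$ with $\sum_{i\in\mathcal E}\ell_i^2=(\lambda+o(1))K$. From one noise-free received vector $\mathbf r$, the server forms $\mathbf y=\boldsymbol\Sigma^{-1/2}\mathbf r$ and the weights

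$$\omega_i=\frac{M|\mathbf u_i^H\mathbf y|^2}{\|\mathbf y\|^2}-\ell_i\quad(i\in\mathcal E),\qquad \omega_i=0\quad(i\in[N]\setminus\mathcal E).$$

Let $\boldsymbol\Omega=\operatorname{diag}(\omega_i)$, and let $\hat{\mathbf s}$ be a unit eigenvector for the largest eigenvalue of $\mathbf W=(\mathbf H^r)^H\boldsymbol\Omega\mathbf H^r$.

**Theorem 4.** Under these conditions:

- **(a)** For every nonzero $\mathbf x$ independent of the current fading and phases, $|\hat{\mathbf s}^H\mathbf x|^2/\|\mathbf x\|^2\to1-1/\lambda$ in probability.
- **(b)** Fix $p,a,\epsilon,\delta$ and take $T=1$. Suppose that replacing one record can change $g_{k,1}(1)$ by $2\gamma/D$. There is $c>0$ such that, for large $K$, every choice of $(\eta,I)$ that makes the scheme $(\epsilon,\delta)$-DP has variance at least $cK\sigma_c^2$ in each coordinate.

*Proof.* See Appendix D.

For Rician $\mathbf G$ with $M\ln N=o(N)$, the variance ratio therefore jumps from $O(1)$ to $\Omega(K)$ as $M^2/(NK)$ crosses one. As a consistency check, $\mathbf G=\mathbf I_N$ and $\nu=0$ give phase retrieval with $\kappa=N$, and the condition $\kappa<K$ is then the threshold of [18].

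### B. Systems with an Invertible Channel

Call a protocol *keyless* if the devices have independent private randomness and interact only through the server. The next result is a version of known local-model bounds [4], [5]. We include a proof, based on the tracing argument of [25], that allows arbitrary encoding and interaction.

**Theorem 5.** Suppose that the server's view determines every transmitted vector. Let $\epsilon\le1$, $\delta\le\epsilon/(2\sqrt d)$ and $36\epsilon\le\sqrt d\le12\epsilon D$. Take $f(\mathbf z;\boldsymbol\theta)=-\mathbf z^T\boldsymbol\theta$ with $\|\mathbf z\|\le\gamma$, and $R(\boldsymbol\theta)=\|\boldsymbol\theta\|^2/2$. Every keyless $(\epsilon,\delta)$-DP protocol has worst-case expected optimality gap at least $c\,d\gamma^2/(KD^2\epsilon^2)$, where $c>0$ is absolute.

*Proof.* See Appendix E.

The hypothesis holds almost surely if $M\ge K$ and the phases are public and independent of the fading. It holds for any phases, public or secret, if $\nu>0$ and $M\ge N+K$, because the server can project onto $\ker\mathbf G^H$. On the same learning problem, Theorems 1 and 3(a) with $T=1$ give a gap of $O\big(d\gamma^2\ln(2/\delta)/(K^2D^2\epsilon^2)\big)$. Keeping the random phases secret thus gains a factor of order $K/\ln(2/\delta)$.

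### C. Discussion on the Scope

The guarantee assumes continuous phases, Rayleigh device links that are refreshed between frames, and a direct link satisfying (7). It does not cover a server that colludes with devices or with the RIS controller, or that illuminates the surface with its own signal. Theorem 4(a) applies to every encoder that does not use the current fading. The privacy conclusion in Theorem 4(b) concerns the scheme of Section II-D and does not exclude other protocols above the threshold.

## V. Conclusions

An RIS can change the trust model of over-the-air FL. With secret uniform phases, a keyless noncoherent scheme attains trusted-curator accuracy against a noiseless array that may be much larger than the number of devices. The effective size of the array is essentially the sum of its squared leverage scores. For a large surface with evenly spread leverage, this places the transition at $M=\sqrt{NK}$.

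## Appendix A: Proof of Theorem 1

Given $\mathbf x$, the vector $\boldsymbol\Sigma^{-1/2}\mathbf r/\sqrt P$ has law $\mathcal{CN}(\mathbf 0,\|\mathbf x\|^2\mathbf I+(N_0/P)\boldsymbol\Sigma^{-1})$. Hence $E_{i,j}$ has conditional mean $\|\mathbf x\|^2$. Under the power condition, its conditional variance is at most $(\|\mathbf x\|^2+pK)^2/M$. By (5),

$$\mathbb E\|\mathbf x\|^2=pK+\eta Kg_t(j)\le(1+a)pK,$$

$$(1-a)pK\le\operatorname{Var}\|\mathbf x\|^2=\sum_k\pi_{k,j}(2-\pi_{k,j})\le(1+a)p(2-p)K.$$

This proves unbiasedness and the lower bound. It also gives

$$\operatorname{Var}E_{i,j}\le\Big(1+\frac1M\Big)(1+a)p(2-p)K+\frac{(2+a)^2p^2K^2}M\le(1+a)pK\Big(2-p+\frac{7pK}M\Big).$$

Averaging over independent frames yields (6). By smoothness,

$$\mathbb E[F(\boldsymbol\theta_{t+1})\mid\boldsymbol\theta_t]\le F(\boldsymbol\theta_t)-\frac{\|\nabla F(\boldsymbol\theta_t)\|^2}{2L}+\frac{d\sigma^2}{2L}.$$

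Apply $\|\nabla F\|^2\ge2\mu(F-F^*)$ and iterate. ∎

## Appendix B: Proof of Theorem 2

We use two published inequalities.

- *Geometric Brascamp–Lieb inequality* [22]. Let $\Pi_i$ be orthogonal projections and $c_i>0$ with $\sum_ic_i\Pi_i=\mathbf I$. For a standard Gaussian $\mathbf g$ and functions $f_i\ge0$, we have $\mathbb E\prod_if_i(\Pi_i\mathbf g)^{c_i}\le\prod_i\big(\mathbb Ef_i(\Pi_i\mathbf g)\big)^{c_i}$.
- *Gaussian hypercontractivity* [23]. If $X$ lies in the Wiener chaos of order $2j$ and $m\ge2$, then $\|X\|_{L^m}\le(m-1)^j\|X\|_{L^2}$.

### 1) A determinant inequality

**Lemma 1.** For every complex $z$ with $|z|<1$,

$$\mathbb E\,\big|\det(\mathbf I-z\mathbf U\mathbf V\mathbf U^H)\big|^{-2}\le(1-|z|^2)^{-\kappa}(1-|z|)^{-2\tau}.$$

*Proof.* We first bound the moments of a planar random walk. Let $S=\sum_{l=1}^Be^{\mathrm i\phi_l}$ with independent uniform angles, and put $Y=|S|^2$ and $\beta_j=\mathbb EY^j/B^{2j}$. On the torus of angles, the Laplacian of $Y$ is $-2(Y-B)$. Since $\sum_l\cos(\phi_l-\arg S)=|S|$, Cauchy–Schwarz gives

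$$\|\nabla Y\|^2=4Y\sum_l\sin^2(\phi_l-\arg S)\le4Y(B-Y/B).$$

Integration by parts against $Y^j$ now gives $2\,\mathbb E[Y^j(Y-B)]\le4j\,\mathbb E[Y^j(B-Y/B)]$. Therefore

$$\frac{\beta_{j+1}}{\beta_j}\le\frac{1+2j}{B+2j}\le\frac{j+1/B}{j+1}.$$

The second inequality holds because $B+2/B\ge3$ for every positive integer $B$. Comparing with the binomial series,

$$\sum_{j\ge0}\beta_j|z|^{2j}\le(1-|z|^2)^{-1/B}.\tag{11}$$

Next, $\det(\mathbf I-\mathbf X)^{-1}=\mathbb E\exp(\mathbf g^H\mathbf X\mathbf g)$ whenever $\|\mathbf X\|<1$, and the integral converges absolutely. Apply this to $\mathbf X=z\mathbf U\mathbf V\mathbf U^H$ and to $\mathbf X^H$, with independent standard Gaussians $\mathbf g,\mathbf g'$. Omit the zero columns of $\mathbf U$, and write $\zeta_i=\mathbf u_i^H\mathbf g/\sqrt{\ell_i}$ and $\zeta'_i=\mathbf u_i^H\mathbf g'/\sqrt{\ell_i}$. With $v_i=1$ for $i>N$, the expectation in the lemma equals

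$$\mathbb E\prod_i\exp\big(zv_i\ell_i|\zeta_i|^2+\bar z\bar v_i\ell_i|\zeta_i'|^2\big).$$

For $i\le N$, averaging over $v_i$ turns the $i$-th factor into $I_0(2|z|\ell_i|\zeta_i\zeta_i'|)$, where $I_0$ is the modified Bessel function. Let $B_i=\lfloor1/\ell_i\rfloor$. The function $\ln I_0$ is convex and vanishes at zero, and $\ell_i\le1/B_i$. Hence this factor is at most $f_i^{\ell_i}$, where

$$f_i=I_0\big(2|z||\zeta_i\zeta'_i|/B_i\big)^{B_i}.$$

For $i>N$, the modulus of the factor is at most $f_i^{\ell_i}$ with $f_i=\exp\big(|z|(|\zeta_i|^2+|\zeta_i'|^2)\big)$.

The projections $\Pi_i$ of $\mathbb C^M\oplus\mathbb C^M$ onto $\mathbb C\mathbf u_i\oplus\mathbb C\mathbf u_i$ satisfy $\sum_i\ell_i\Pi_i=\mathbf I$. The Brascamp–Lieb inequality therefore bounds the expectation by $\prod_i(\mathbb Ef_i)^{\ell_i}$.

For $i>N$, we have $\mathbb Ef_i=(1-|z|)^{-2}$. For $i\le N$, use

$$I_0(2c/B)^B=\mathbb E\,e^{2c\operatorname{Re}S/B}=\sum_j\frac{\beta_jc^{2j}}{(j!)^2},\qquad \mathbb E|\zeta_i\zeta_i'|^{2j}=(j!)^2.$$

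Together with (11), these give $\mathbb Ef_i\le(1-|z|^2)^{-1/B_i}$. The lemma follows from (2). ∎

### 2) The leakage in one symbol

Let $\mathbf A$ now be a standard Gaussian $(N+M)\times n$ matrix. For $\mathbf x\in\mathbb C^n$, put $\mathbf s=\mathbf x/\|\mathbf x\|$ and $\mathbf y=\mathbf U\mathbf V\mathbf A\mathbf s$. Let $\mathsf P_1$ be the law of $(\mathbf A,\|\mathbf x\|,\mathbf y)$ when $\mathbf x$ is standard Gaussian. Let $\mathsf P_0$ be its law when the last coordinate of $\mathbf x$ is replaced by zero. Expectation under $\mathsf P_1$ is written $\mathbb E_1$.

**Lemma 2.** There are constants $C_1,C_2$, depending only on $(\lambda,\tau_0,a)$, with the following property. Suppose that $\kappa\le\lambda n$, $\tau\le\tau_0\sqrt n$, $m\ge2$ is an integer, and $n\ge C_2m^4$. Then $\xi=d\mathsf P_0/d\mathsf P_1$ exists, and

$$\mathbb E_1(\xi-1)^2\le\Big(1+\frac a3\Big)\frac\Lambda n,\qquad \mathbb E_1\Big(|\xi-1|-\frac{C_1m^{3/2}}{\sqrt n}\Big)_+\le e^{-m}.\tag{12}$$

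*Proof.* Replace $\mathbf y$ by $\sqrt t\,\mathbf y+\sqrt{1-t}\,\mathbf w'$, where $0<t<1$ and $\mathbf w'$ is an independent standard Gaussian. We prove (12) uniformly in $t$. Both left-hand sides are $f$-divergences, which are jointly lower semicontinuous under weak convergence. Letting $t\uparrow1$ therefore proves the lemma, with absolute continuity following from the finite $\chi^2$-divergence.

*Step 1: Correlation of likelihoods.* Let $\mathsf Q$ make $\mathbf A$ and $\mathbf y$ independent standard Gaussians. Let $Z_{\mathbf s}$ be the density, relative to $\mathsf Q$, of $(\mathbf A,\mathbf y)$ given $\mathbf s$. It is positive and continuous in $\mathbf s$. We claim that

$$\mathbb E_{\mathsf Q}[Z_{\mathbf s}Z_{\mathbf s'}]=\mathbb E\,\big|\det\big(\mathbf I-t(\mathbf s'^H\mathbf s)\mathbf U\mathbf V\mathbf U^H\big)\big|^{-2}.\tag{13}$$

To see this, generate $\mathbf y,\mathbf y'$ from $\mathbf s,\mathbf s'$ using the same $\mathbf A$ but independent phases and noises. Given $\mathbf V,\mathbf V'$, they are jointly circular Gaussian with identity covariances and cross-covariance $\mathbf X=t(\mathbf s'^H\mathbf s)\mathbf U\mathbf V\mathbf V'^H\mathbf U^H$.

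Write $\varphi_{\mathbf C}$ for the $\mathcal{CN}(\mathbf 0,\mathbf C)$ density. The joint density is $\varphi_{\mathbf I}(\mathbf y')\varphi_{\mathbf I-\mathbf X\mathbf X^H}(\mathbf y-\mathbf X\mathbf y')$. The left side of (13) is obtained by setting $\mathbf y'=\mathbf y$, dividing by $\varphi_{\mathbf I}(\mathbf y)$, integrating, and averaging over the phases. The integral is

$$\int\varphi_{\mathbf I-\mathbf X\mathbf X^H}\big((\mathbf I-\mathbf X)\mathbf y\big)\,d\mathbf y=|\det(\mathbf I-\mathbf X)|^{-2}.$$

Since $\mathbf V\mathbf V'^H$ has the law of $\mathbf V$, this proves (13).

*Step 2: Posterior overlaps.* Let $Z$ be the average of $Z_{\mathbf s}$ over the unit sphere. Under $\mathsf P_1$, the posterior of $\mathbf s$ has density $h(\mathbf s)=Z_{\mathbf s}/Z$ relative to the uniform law. Write $\langle\cdot\rangle$ for the average over independent posterior samples $\mathbf s,\mathbf s'$, and put $q=|\mathbf s'^H\mathbf s|^2$.

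For two uniform unit vectors, $q$ has density $(n-1)(1-q)^{n-2}$. Moreover,

$$(1-\sqrt q)^{-2\tau}\le e^{2\tau_0\sqrt{nq}}(1-q)^{-2\tau}.$$

By (13) and Lemma 1, every function $\psi\ge0$ therefore satisfies

$$\mathbb E_{\mathsf Q}\big[Z^2\langle\psi(q)\rangle\big]\le\mathcal J(\psi):=\int_0^n\psi\Big(\frac rn\Big)\Big(1-\frac rn\Big)^{(1-\lambda)n-2-2\tau_0\sqrt n}e^{2\tau_0\sqrt r}\,dr .$$

We have $\mathbb E_1\langle\psi\rangle=\mathbb E_{\mathsf Q}[Z\langle\psi\rangle]$. Apply Cauchy–Schwarz and $\langle\psi\rangle^2\le\langle\psi^2\rangle$, first directly and then after writing $Z=Z^2+(1-Z)Z$. This gives

$$\mathbb E_1\langle\psi\rangle\le\sqrt{\mathcal J(\psi^2)},\qquad \mathbb E_1\langle\psi\rangle\le\mathcal J(\psi)+\sqrt{(\mathcal J(1)-1)\,\mathcal J(\psi^2)}.\tag{14}$$

For $\psi=nq/(1-q)$, dominated convergence shows that $\mathcal J(\psi^l)\to J_l$ for $l=0,1,2$. Hence, for large $n$,

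$$\mathbb E_1\Big\langle\frac q{1-q}\Big\rangle\le\Big(1+\frac a3\Big)\frac\Lambda n.\tag{15}$$

For $\psi=q^j/(1-q)$ and large $n$, the integrand of $\mathcal J(\psi^2)$ is at most a constant times $(r/n)^{2j}e^{-(1-\lambda)r/4}$. The first bound in (14) then gives, with $C_0=C_0(\lambda,\tau_0)$,

$$\mathbb E_1\Big\langle\frac{q^j}{1-q}\Big\rangle\le\Big(\frac{C_0j}n\Big)^j\qquad\text{for all real }j\ge1.\tag{16}$$

*Step 3: From overlaps to leakage.* Under either law, $\|\mathbf x\|$ is independent of $(\mathbf A,\mathbf y)$. Its square is gamma distributed, with shape $n$ under $\mathsf P_1$ and shape $n-1$ under $\mathsf P_0$. Consequently,

$$\xi=\Xi_h(\|\mathbf x\|\mathbf e_n),\qquad \Xi_h(\mathbf g):=\frac{n-1}{\|\mathbf g\|^2}\,\operatorname*{avg}_{\|\mathbf s\|=1,\ \mathbf s\perp\mathbf g}h(\mathbf s).$$

Under $\mathsf P_1$, multiplying $\mathbf A$ on the right by a unitary matrix preserves the law of $(\mathbf A,\mathbf y)$ and rotates $h$. Thus the law of $h$ is unitarily invariant. It follows that $\xi$ has the law of $\Xi_h(\mathbf g)$, where $\mathbf g$ is a standard Gaussian independent of $h$.

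Fix $h$. The function $\Xi_h$ is square integrable because $h$ is bounded and $n\ge3$. It is also the density, relative to the standard Gaussian law, of a vector obtained by drawing $\mathbf s$ from the posterior and then drawing a standard Gaussian in $\mathbf s^\perp$. Indeed, for uniform $\mathbf s$ this vector has density $(n-1)/\|\mathbf g\|^2$, and given the vector, $\mathbf s$ is uniform in its orthogonal complement. Reweighting by $h$ gives the assertion.

Let $\mathsf L_j$ be the Laguerre polynomials. They are orthonormal for the unit exponential law and satisfy $\mathsf L_j(0)=1$. If $\Phi$ is a polynomial in the real coordinates of $\mathbf g$, its conditional expectation given $|\mathbf s^H\mathbf g|^2$ is a polynomial in that variable. Expand this polynomial in the $\mathsf L_j$, evaluate at zero, and average over $\mathbf s$ to obtain

$$\mathbb E_{\mathbf g}[\Phi\,\Xi_h]=\sum_{j\ge0}\mathbb E_{\mathbf g}[\Phi\,\xi_j],\qquad \xi_j:=\big\langle\mathsf L_j(|\mathbf s^H\mathbf g|^2)\big\rangle.$$

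Each $\xi_j$ lies in the Wiener chaos of order $2j$, so $\Xi_h=\sum_j\xi_j$ is the chaos expansion, with $\xi_0=1$. Mehler's formula gives

$$\mathbb E_{\mathbf g}\big[\mathsf L_j(|\mathbf s^H\mathbf g|^2)\mathsf L_j(|\mathbf s'^H\mathbf g|^2)\big]=q^j.$$

Hence $\mathbb E_{\mathbf g}\xi_j^2=\langle q^j\rangle$, and we obtain the exact identity

$$\mathbb E_1(\xi-1)^2=\mathbb E_1\Big\langle\frac q{1-q}\Big\rangle.$$

With (15), this proves the first bound in (12).

*Step 4: Tails.* Put $\vartheta=C_0m^3/n$. Hypercontractivity given $h$, Jensen's inequality, and (16) yield

$$\|\xi_j\|_{L^m}\le m^j\big(\mathbb E_1\langle q^{jm/2}\rangle\big)^{1/m}\le(j\vartheta)^{j/2}.$$

For large $C_2$ we have $m\vartheta\le1/4$. The partial sum $X=\sum_{j=1}^m\xi_j$ then satisfies

$$\|X\|_{L^m}\le\sqrt\vartheta\sum_{j\ge1}j2^{1-j}=4\sqrt\vartheta.$$

Take $b=4e\sqrt\vartheta$, which defines $C_1$, and enlarge $C_2$ so that $b\le1/4$. Then

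$$\mathbb E(|X|-b)_+\le b\,\mathbb E|X/b|^m\le e^{-m}/4.$$

By (16), the remainder $\sum_{j>m}\xi_j$ has $L^2$ norm at most $(C_0(m+1)/n)^{(m+1)/2}\le e^{-m-1}$. Adding the two bounds completes the proof. ∎

### 3) Composition over symbols and frames

Let the neighboring datasets differ at device $k$. For each symbol $j$, give the server the fading $\mathbf A_j$, the set $S_j$ of active devices other than $k$, and the pair $(\|\mathbf x\|,\mathbf y)$, with $\mathbf y=\mathbf 0$ if $\mathbf x=\mathbf 0$. The actual view is a post-processing of this enlarged view.

Fix the history before a frame. The side information $(\mathbf A_j,S_j)_{j\in[d]}$ has the same law under both datasets. Given it, the outputs are independent, with laws

$$\pi_{k,j}\mathsf P_1(\cdot\mid\mathbf A_j,S_j)+(1-\pi_{k,j})\mathsf P_0(\cdot\mid\mathbf A_j,S_j).$$

These are the kernels of Lemma 2 for the $n=|S_j|+1$ columns indexed by $S_j\cup\{k\}$. The changes $\Delta_j$ in $\pi_{k,j}$ between the two datasets satisfy $\sum_j\Delta_j^2\le\Delta^2$. For large $C$, Chernoff's bound gives $\Pr(n<n_*)\le e^{-a^2pK/2}\le e^{-m}$.

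*Truncation.* Put $b=C_1m^{3/2}/\sqrt{n_*}$. If $n\ge n_*$, clip $\xi-1$ to $[-b,b]$, subtract its conditional mean under $\mathsf P_1(\cdot\mid\mathbf A_j,S_j)$, and call the result $w_j$. Otherwise put $w_j=0$. Replace the kernel $\mathsf P_0$ by $(1+w_j)\mathsf P_1$.

Since $\xi-1$ has conditional mean zero, (12) and the Chernoff bound show that this changes each symbol by at most $2e^{-m}$ in expected total variation. The bound is uniform over histories. Under either dataset, the whole transcript therefore changes by at most $2dTIe^{-m}$.

Let $Q_j=\mathbb E_1[w_j^2\mid\mathbf A_j,S_j]$. Then

$$|w_j|\le2b,\qquad Q_j\le4b^2,\qquad \mathbb EQ_j\le(1+a/3)\Lambda/n_*.$$

*Rényi divergence of a modified frame.* Take $\alpha=1+\sqrt{\ln(2/\delta)/\rho}$, so that $\alpha\le2\sqrt{m/\rho}$. By (8),

$$\alpha b\Delta\le2\sqrt2\,C_1m^2/\sqrt{TI}.$$

Thus both $b$ and $\alpha b\Delta$ can be made arbitrarily small by increasing $C$ in (7).

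Relative to $\mathsf P_1$, the two output densities of symbol $j$ are $f_j=1+(1-\pi_{k,j})w_j$ and its counterpart $f_j'$. They satisfy $f_j'\ge1-2b$ and $|f_j/f_j'-1|\le4b\Delta$. A second-order Taylor expansion of $(f_j/f'_j)^\alpha$, whose linear term integrates to zero, gives

$$\int f_j^\alpha f_j'^{\,1-\alpha}\,d\mathsf P_1\le1+c_\alpha\Delta_j^2Q_j,\qquad c_\alpha=\frac{\alpha(\alpha-1)}2\cdot\frac{e^{8\alpha b\Delta}}{1-2b}.$$

The Rényi divergence $D_\alpha$ of the frame thus satisfies $e^{(\alpha-1)D_\alpha}\le\mathbb Ee^X$, where $X=c_\alpha\sum_j\Delta_j^2Q_j$. Since $0\le X\le4c_\alpha b^2\Delta^2=O((\alpha b\Delta)^2)$,

$$\mathbb Ee^X\le1+e^{4c_\alpha b^2\Delta^2}\,\mathbb EX.$$

This step needs no independence among the fading matrices of a frame. For large $C$, it follows that

$$D_\alpha\le(1+a)\Lambda\frac{\alpha\Delta^2}{2n_*}\le\frac{\alpha\rho}{TI}.$$

Rényi bounds add under adaptive composition, and a total of $\alpha\rho$ implies $\big(\alpha\rho+\frac{\ln(2/\delta)}{\alpha-1},\frac\delta2\big)$-DP [21]. By (4), the first parameter equals $\epsilon$. Undoing the truncation increases the second parameter by at most $(1+e^\epsilon)\,2dTIe^{-m}\le\delta/2$. ∎

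## Appendix C: Proof of Theorem 3

Equality in (8) means

$$\eta^2=\frac{n_*}{(1+a)\Lambda IK^2\sigma_c^2}.$$

Since $n_*\le pK$ and $\Lambda\ge1$, condition (9) implies (5). Theorem 2 gives privacy, and substitution in (6) gives (10).

Now let $\mathbf G$ be Rician, and let $\Pi$ project onto $\mathbf b^\perp$. For $i\le N$, the score $\ell_i$ is at most the $i$-th diagonal entry of the projection onto the range of $\mathbf G^H$. This range lies in $\mathbb C\mathbf b\oplus\operatorname{range}(\Pi\tilde{\mathbf G}^H)$, whose second summand is a uniformly random $M$-dimensional subspace of $\mathbf b^\perp$.

Hence $\ell_i$ is at most $1/N$ plus a $\operatorname{Beta}(M,N-1-M)$ variable. Since $\ln N=o(M)$, a Chernoff bound and a union bound give $\ell_{\max}\le(1+o(1))M/N$ with high probability. Also with high probability,

$$\boldsymbol\Sigma\succeq c_G^2\,\tilde{\mathbf G}\Pi\tilde{\mathbf G}^H\succeq(c_G^2-o(1))N\,\mathbf I,$$

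so $\tau=O(M/N)=o(1)$. By (3) and Cauchy–Schwarz,

$$\frac{(M-\tau)^2}N\le\kappa\le\frac{M\ell_{\max}}{1-\ell_{\max}}.$$

Thus $\kappa=(1+o(1))M^2/N$.

For (a), take $\tau_0=1$, a sufficiently small $a$, and $pK=\min\{(1-a)K,M\}$. Then $\kappa/n_*$ stays below some fixed $\lambda<1$, and $pK/M\le1$.

For (b), take $p=1-a$ and $\lambda=\tau_0=a$. Then (7) holds for large $K$, and the limit of (10) tends to one as $a\downarrow0$. ∎

## Appendix D: Proof of Theorem 4

We use the spiked Wigner theorem [24]. Let $\mathbf N_K$ be a $K\times K$ matrix from the Gaussian unitary ensemble (GUE) with entry variance $1/K$, and let $\lambda>1$. The two largest eigenvalues of $\sqrt\lambda\,\mathbf e_1\mathbf e_1^H+\mathbf N_K$ tend to $\sqrt\lambda+1/\sqrt\lambda$ and $2$. The squared overlap of its leading eigenvector with $\mathbf e_1$ tends to $1-1/\lambda$.

**(a)** By unitary and scale invariance, we may take $\mathbf x=\mathbf e_1$ and $\mathbf y=\mathbf U\boldsymbol\zeta$, where $\boldsymbol\zeta=\mathbf V\mathbf A\mathbf e_1$ is standard Gaussian. Let $\mathbf c$ be the first column of $\mathbf H^r$, so that $|c_i|=|\zeta_i|$. All sums below run over $\mathcal E$.

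*The weights.* Put $X_i=|\mathbf u_i^H\mathbf y|^2$ and $\omega_i^0=X_i-\ell_i$. Each $X_i$ is exponential with mean $\ell_i$, so $\max_{i\in\mathcal E}X_i=o_P(1)$ and $\sum X_i^2=O_P(K)$.

The sum $\sum(\omega_i^0)^2$ has mean $\sum\ell_i^2$. By the Gaussian Poincaré inequality and $\|\mathbf U\|=1$, its variance is $O(\sum\ell_i^3)=o(K)$. Since $M\ge\kappa\to\infty$, we also have $M/\|\mathbf y\|^2\to1$. Therefore $\|\boldsymbol\Omega\|=o_P(1)$, and both $\sum\omega_i^2$ and $\sum\omega_i\omega_i^0$ equal $(\lambda+o_P(1))K$.

Given $\mathbf y$, the vector $\boldsymbol\zeta$ has law $\mathcal{CN}(\mathbf U^H\mathbf y,\mathbf I-\mathbf U^H\mathbf U)$. For real coefficients $\alpha_i$ depending on $\mathbf y$, the sum $\sum\alpha_i(|\zeta_i|^2-1)$ thus has conditional mean $\sum\alpha_i\omega_i^0$. By the Poincaré inequality, its conditional variance is $O(\sum\alpha_i^2(1+X_i))$. Taking $\alpha_i=\omega_i$ and then $\alpha_i=\omega_i^2$ gives

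$$W_{11}-\operatorname{Tr}\boldsymbol\Omega=(\lambda+o_P(1))K,\qquad \|\boldsymbol\Omega\mathbf c\|^2=(\lambda+o_P(1))K.\tag{17}$$

*Coupling to the GUE.* Condition on the phases and on the first column of $\mathbf A$, within an event of probability $1-o(1)$ on which the preceding estimates hold. The other columns of $\mathbf H^r$ remain standard Gaussian. Realize them as $\mathbf B_1$, where $\mathbf B_t$ is a standard complex $N\times(K-1)$ Brownian motion. Itô's formula gives

$$\mathbf W-(\operatorname{Tr}\boldsymbol\Omega)\mathbf I=(W_{11}-\operatorname{Tr}\boldsymbol\Omega)\mathbf e_1\mathbf e_1^H+[\mathbf 0,\mathbf Y]+[\mathbf 0,\mathbf Y]^H,\qquad \mathbf Y=\int_0^1[\mathbf c,\mathbf B_t]^H\boldsymbol\Omega\,d\mathbf B_t.$$

Let $\mathbf F_t=\boldsymbol\Omega[\mathbf c,\mathbf B_t/\sqrt t]$ and $\mathbf C_t=\mathbf F_t^H\mathbf F_t$. The law of $\mathbf C_t$ does not depend on $t$. It is almost surely invertible, because $\boldsymbol\Omega\mathbf c\ne\mathbf 0$ and $\boldsymbol\Omega$ has more than $K$ nonzero entries. We claim that

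$$\mathbb E\|\mathbf C_t-\lambda K\mathbf I\|^2=o(K^2).\tag{18}$$

The corner entry is controlled by (17). The off-diagonal block has mean squared norm at most $K\|\boldsymbol\Omega\|^2\|\boldsymbol\Omega\mathbf c\|^2=o(K^2)$. By Bernstein's inequality and a $1/4$-net, the remaining block differs from $(\sum\omega_i^2)\mathbf I$ by

$$O\Big(\sqrt{K\textstyle\sum\omega_i^4}+K\|\boldsymbol\Omega\|^2\Big)=o(K)$$

in root-mean-square spectral norm. This proves (18).

By Lévy's characterization, $\tilde{\mathbf B}_t=\int_0^t\mathbf C_r^{-1/2}\mathbf F_r^H\,d\mathbf B_r$ is a standard complex matrix Brownian motion, and

$$\mathbf Y=\int_0^1\operatorname{diag}(1,\sqrt t,\dots,\sqrt t)\,\mathbf C_t^{1/2}\,d\tilde{\mathbf B}_t.$$

Let $\mathbf Y_0$ be the same integral with $\mathbf C_t^{1/2}$ replaced by $\sqrt{\lambda K}\,\mathbf I$. By (18),

$$\int_0^1\big\|\mathbf C_t^{1/2}-\sqrt{\lambda K}\,\mathbf I\big\|^2dt=o_P(K).$$

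This integral bounds the quadratic variation of every bilinear form of $\mathbf Y-\mathbf Y_0$ in unit vectors. The exponential martingale inequality and a union bound over $1/4$-nets give $\|\mathbf Y-\mathbf Y_0\|=o_P(K)$.

The matrix $[\mathbf 0,\mathbf Y_0]+[\mathbf 0,\mathbf Y_0]^H$ is GUE with entry variance $\lambda K$, except that its corner entry is zero. Hence, in spectral norm,

$$\frac{\mathbf W-(\operatorname{Tr}\boldsymbol\Omega)\mathbf I}{\sqrt\lambda\,K}=\sqrt\lambda\,\mathbf e_1\mathbf e_1^H+\mathbf N_K+o_P(1).$$

The limiting spectral gap is positive, so the perturbation does not change the limiting overlap. This proves (a).

**(b)** Given $\mathbf x$, the law of $\hat{\mathbf s}\hat{\mathbf s}^H$ is invariant under unitary maps that fix $\mathbf x$. By (a), up to a phase,

$$\hat{\mathbf s}=\sqrt{1-1/\lambda+o_P(1)}\;\frac{\mathbf x}{\|\mathbf x\|}+\sqrt{1/\lambda+o_P(1)}\;\mathbf s_\perp,$$

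where $\mathbf s_\perp$ is uniform on the unit sphere of $\mathbf x^\perp$. In our scheme, $pK/2\le\|\mathbf x\|^2\le(1+o(1))K$ with high probability.

If device $k$ is inactive, $\sqrt K\hat s_k$ is therefore asymptotically $\mathcal{CN}(0,1/\lambda)$. If it is active, $\sqrt K\hat s_k$ is asymptotically a centered circular Gaussian of variance at least one. The event $\{K|\hat s_k|^2>1\}$ has probability $e^{-\lambda}+o(1)$ in the first case and at least $e^{-1}-o(1)$ in the second. These estimates are uniform in $\eta$ satisfying (5).

Record this event for the first symbol of each frame. This gives $I$ i.i.d. bits whose means under the two neighboring datasets differ by at least $c_1\Delta$, where $c_1=(e^{-1}-e^{-\lambda})/2$. By Hoeffding's inequality, a threshold test has both error probabilities at most $\exp(-c_1^2I\Delta^2/2)$. DP therefore requires

$$I\Delta^2\le\frac2{c_1^2}\ln\frac{1+e^\epsilon}{1-\delta}.$$

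By Theorem 1, the variance is at least

$$\frac{4(1-a)p\gamma^2}{KD^2\,I\Delta^2}\ge cK\sigma_c^2.\qquad∎$$

## Appendix E: Proof of Theorem 5

Let $D_0=\lfloor\sqrt d/(12\epsilon)\rfloor-2$, so that $\sqrt d/(48\epsilon)\le D_0\le D$. Independently for each device, draw $\boldsymbol\psi$ uniformly from $[-1,1]^d$. Given $\boldsymbol\psi$, draw i.i.d. vectors $\mathbf z_1,\dots,\mathbf z_{D_0}\in\{\pm1\}^d$ with independent coordinates and mean $\boldsymbol\psi$. The device's records are $\gamma\mathbf z_i/\sqrt d$, padded with zeros.

The view determines each device's transmissions, and the private coins are independent. The likelihood of the view therefore factors over devices, so the datasets remain independent given the view. Their posterior variances add.

Fix one device. Let $\bar{\mathbf z}$ be the average of its $\mathbf z_i$, and let $\mathbf f=\mathbb E[\bar{\mathbf z}\mid\text{view}]\in[-1,1]^d$. Since $\mathbb E[\boldsymbol\psi\mid\mathbf z_1,\dots,\mathbf z_{D_0}]=\frac{D_0}{D_0+2}\bar{\mathbf z}$,

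$$\sum_i\mathbb E\big[\mathbf f^T(\mathbf z_i-\boldsymbol\psi)\big]=\frac{2D_0}{D_0+2}\,\mathbb E\|\mathbf f\|^2.\tag{19}$$

Let $\mathbf f'$ be the same function of the view when $\mathbf z_i$ is replaced in the input by a conditionally independent copy. Put $X=\mathbf f^T(\mathbf z_i-\boldsymbol\psi)$ and $X'=\mathbf f'^T(\mathbf z_i-\boldsymbol\psi)$. Both are bounded by $2d$ in modulus. Also $\mathbb EX'=0$ and $\mathbb E|X'|\le\sqrt d$. Integrating the DP inequality over the positive and negative tails gives

$$\mathbb EX\le\sqrt d\,\sinh\epsilon+4d\delta\le4\epsilon\sqrt d.$$

By (19), $\mathbb E\|\mathbf f\|^2\le2(D_0+2)\epsilon\sqrt d\le d/6$. Since $\mathbb E\|\bar{\mathbf z}\|^2\ge d/3$, we obtain $\mathbb E\|\bar{\mathbf z}-\mathbf f\|^2\ge d/6$.

Summing over devices, every estimator of the global mean record has mean squared error at least $D_0^2\gamma^2/(6KD^2)$. The optimality gap is half this squared error. ∎
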